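\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\T}{^{\intercal}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\ls}{\lesssim_*}
\renewcommand{\abstractname}{Summary}

\begin{document}
\title{Group Inference in High Dimensions\\ under a Budget of Matrix--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum tests for a group of regression coefficients solve one optimization problem per coefficient. The sum-type test of Guo, Renaux, B\"uhlmann and Cai solves one per group, but needs a stronger signal. We determine the best possible exchange between cost and power when cost is the number $q$ of adaptively chosen products with the design matrix or its transpose. Consider $n$ observations, $p$ covariates with an unknown well-conditioned covariance, sparsity $k\ge2$ and a group of size $g$. Assume that $K=k\log p$ is at most a small multiple of $n$ and that $nk\le p^{1-\omega}$ for a fixed $\omega>0$. Up to logarithmic factors in the budget, the squared detection boundary in the maximum norm is
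\[
\frac{\log(2g)}{n}+\min\Big\{\frac Kn,\ \frac{K^2}{n^2}\Big(1+\frac{g\wedge n}{q}\Big)\Big\}.
\]
For Gaussian designs and $K\le n^{1/2}$, the boundary for the variance explained by the group is $\min\{K/n,\ g^{1/2}/n+gK^2/(n^2q)\}$, up to logarithmic factors in the budget and the rate. The lower bounds rest on no complexity conjecture. Computation between products is not charged, and our Euclidean test for general $q$ uses exponential time. Our basic algorithm, however, runs in nearly linear time, and one run gives asymptotically valid intervals for each of $o(n/K^2)$ coefficients.

\medskip
\noindent{\bf Key words:} Debiasing; Detection boundary; First-order method; Hierarchical testing; Local heritability; Query complexity.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Formulation}
Testing a group of covariates can cost far more than fitting the regression. This paper asks how much of that cost is necessary. We work with the model
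\begin{equation}
y_i=X_{i\cdot}\T\beta+\epsilon_i,\qquad i=1,\ldots,n.
\label{eq:model}
\end{equation}
The rows $X_{i\cdot}\in\R^p$ are independent and identically distributed, and $\Sigma=\E X_{i\cdot}X_{i\cdot}\T$ is unknown. The errors are independent $N(0,\sigma^2)$ variables, independent of $X$, and $\beta$ has at most $k$ nonzero entries. For a set $G$ of $g$ covariates we test $H_0:\beta_G=0$. Throughout, $K=k\log p$.

Suppose that $K\lesssim n^{1/2}$. The maximum test debiases each coordinate in $G$ separately, and it detects one coefficient with $\beta_j^2$ of order $\log(2g)/n$. \citet{GRBC} pointed out that its $g$ optimization problems are a burden for large groups, and replaced them by a single one. Their power guarantee requires $\beta_G\T\Sigma_{G,G}\beta_G$ to be of order $n^{-1/2}$, which is much larger. This leaves open whether a test can have both the low cost and the high power.

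To make the question precise, we say that a procedure \emph{uses $q$ products} if it observes $y$ and learns about $X$ only through at most $q$ evaluations of $w\mapsto Xw$ or $v\mapsto X\T v$. The vectors may be chosen adaptively and at random, and any computation is allowed between products. An iteration of proximal gradient descent or of iterative hard thresholding uses two products, whatever the penalty. Reading a row or a column uses one.

For $s\in\{2,\infty\}$, let $\rho_s(q)$ be the infimum of those $\rho$ for which some test using $q$ products has level $0.1$ and has power at least $0.9$ whenever $\|\beta_G\|_s\ge\rho$. Both requirements are uniform over the parameter space of Section~\ref{sec:theory}. On that space $\|\beta_G\|_2^2\asymp\beta_G\T\Sigma_{G,G}\beta_G$. Three applications motivate these quantities.

\medskip
\noindent{\bf 1. Hierarchical Testing.} A search through a tree of groups is meant to reach the relevant variables without examining every variable. The function $\rho_\infty$ says how cheap such a search can be.

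\noindent{\bf 2. Intervals for Many Coefficients.} Debiasing all coefficients one at a time is often the most expensive step of an analysis.

\noindent{\bf 3. Local Heritability.} The function $\rho_2^2$ is the smallest explained variance that can be detected in a genomic region at a given cost.

\subsection{Results and Contribution}
Define
\begin{equation}
\psi_\infty(q)=\frac{\log(2g)}{n}+\min\Big\{\frac Kn,\frac{K^2}{n^2}\Big(1+\frac{g\wedge n}{q}\Big)\Big\},\qquad
\psi_2(q)=\min\Big\{\frac Kn,\frac{g^{1/2}}{n}+\frac{gK^2}{n^2q}\Big\}.
\label{eq:psi}
\end{equation}
Assume a well-conditioned sub-Gaussian design, $k\ge2$, $K\le c_0n$ and $nk\le p^{1-\omega}$. Theorem~\ref{thm:max} shows that $\rho_\infty^2(q)$ is of order $\psi_\infty(q)$ for every $g$ and $q$, up to a factor $\log^3p$ in the budget. For Gaussian designs with $K\le n^{1/2}$, Theorem~\ref{thm:sum} shows that $\rho_2^2(q)$ is of order $\psi_2(q)$, up to powers of $\log p$ in the budget and the rate. Table~\ref{tab} displays one case.

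\begin{table}[ht]
\centering
\begin{tabular}{|c|cccc|}
\hline
Budget & $q\le g/n^{1/2}$ & $g/n^{1/2}\le q\le g^{1/2}$ & $g^{1/2}\le q\le g$ & $q\ge g$\\
\hline
$\rho_\infty^2(q)$ & $n^{-1/2}$ & $g/(nq)$ & $g/(nq)$ & $1/n$\\
$\rho_2^2(q)$ & $n^{-1/2}$ & $g/(nq)$ & $g^{1/2}/n$ & $g^{1/2}/n$\\
\hline
\end{tabular}
\caption{Boundaries under the conditions of Theorem~\ref{thm:sum} when $K\asymp n^{1/2}$ and $n^{1/2}\le g\le n$. Logarithmic factors are omitted.}
\label{tab}
\end{table}

Under these conditions, and ignoring logarithms, three conclusions follow.

First, inference is more expensive than estimation. The usual rate $K/n$ for estimating $\beta$ is reached with $O(\log n)$ products. In the setting of Table~\ref{tab} with $g\ll n$, optimal testing takes $g$ products in the maximum norm and $g^{1/2}$ products in the Euclidean norm. This separation occurs in the sparsity range where debiasing is usually regarded as easy.

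Second, the boundary $n^{-1/2}$ of \citet{GRBC} has a computational explanation. In the same setting it is not the minimax rate, but no test with fewer than $g/n^{1/2}$ products improves on it.

Third, one optimization problem per coefficient is wasteful when $K\ll n^{1/2}$. One run of Algorithm~\ref{alg}, in nearly linear time, debiases $o(n/K^2)$ coefficients at once. It needs neither sample splitting nor sparsity of $\Sigma^{-1}$.

\subsection{Literature Comparison}
Debiasing is due to \citet{ZZ}, \citet{vdG} and \citet{JM}. Maximum tests built on it appear in \citet{ZC} and \citet{DBZ}. \citet{MZ} and \citet{vdGS} correct a group by solving for a $g$-column matrix of directions. These papers do not restrict access to the design. The terms of \eqref{eq:psi} that remain at $q=\infty$ have familiar sources: signal detection \citep{ITV} and the lower bound of \citet{CG} for one coefficient. Our least favourable distributions are a variant of those of \citet{CG}. The dependence on $q$ is, to our knowledge, new in both directions.

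Fast methods are known for uncorrelated covariates. \citet{BSSR} give a closed-form correction, and \citet{CLTZ} attain the optimal maximum-norm error in nearly linear time for designs with independent entries. Theorem~\ref{thm:max} shows that, for methods based on products, this does not extend to unknown well-conditioned covariances. \citet{XH} study barriers to polynomial-time testing of one linear functional. We count products instead, and obtain unconditional bounds.

Lower bounds on products are known for principal components \citep{SER} and for solving linear systems \citep{BHSW,DEM}. \citet{CMW} bound the estimation error of first-order methods for designs with independent entries. We borrow the Gaussian conditioning argument from this literature. We also use random probes to estimate row norms, as in \citet{SS}, greedy coordinate descent, as in boosting \citep{B06}, multiplicative weights \citep{AHK} and Maurey's sampling argument \citep{Pisier}.

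\section{Methodology for Testing Group Significance}
\label{sec:method}
Write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|R\|_{2,\infty}$ for the largest Euclidean norm of a row of $R$. Let $\hS=X\T X/n$, and let $I_B$ be the matrix with columns $e_j$, $j\in B$.

Let $\hb$ be the initial estimator of Appendix~\ref{app:init}, and put $\delta=\hb-\beta$. For matrices $H,U\in\R^{p\times b}$, the corrected estimator of $H\T\beta$ satisfies
\begin{equation}
H\T\hb+\frac1nU\T X\T(y-X\hb)=H\T\beta+\frac1nU\T X\T\epsilon+(H-\hS U)\T\delta .
\label{eq:dec}
\end{equation}
The last term has norm at most $\|H-\hS U\|_{2,\infty}\|\delta\|_1$. We therefore want a bounded $U$ for which every row of $H-\hS U$ is small. Computing $\hS U$ column by column would take $2b$ products, so we never form $U$. We only construct a short program that multiplies a vector by it.

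Given constants $0<a_-<a_+$, set $\kappa=a_+/a_-$, $\eta=1/a_+$, $T=\lceil32\kappa\rceil$ and $L=\lceil\log_2n\rceil$. Choose $\nu\asymp\log p$ so that $\chi^2_\nu/\nu\in[1/2,2]$ with probability at least $1-p^{-10}$. A \emph{probe} is a new, independent standard Gaussian vector.

\begin{Algorithm}
\label{alg}
The inputs are $H^0=H$ and an integer $m$. For $i=0,\ldots,L-1$ do the following.
\begin{enumerate}
\item Set $V_0=0$. For $t=0,\ldots,T-1$, let $R_t=H^i-\hS V_t$. Draw probes $\zeta_1,\ldots,\zeta_\nu\in\R^b$. Let $D_t$ be the projection onto the $m$ coordinates $l$ with the largest $\sum_j(R_t\zeta_j)_l^2$. Set $V_{t+1}=V_t+\eta D_tR_t$.
\item Set $U^i=T^{-1}\sum_{t<T}V_t$ and $H^{i+1}=T^{-1}\sum_{t<T}D_tR_t$.
\end{enumerate}
The output is $U=\sum_{i<L}U^i$, represented by the list of selected coordinate sets.
\end{Algorithm}

Once the sets are known, the recursion is linear. Running it on the vector $Hx$ multiplies $x$ by any of the matrices above with $O(LT)$ products. Running it backwards does the same for their transposes.

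To estimate $\beta_G$, we partition $G$ into blocks $B$ of size at most $b$. For each block we run Algorithm~\ref{alg} with $H=I_B$, and we let $\tb_B$ be the left side of \eqref{eq:dec}. The maximum test rejects for large $\|\tb_G\|_\infty$. The sum-type test takes $H=I_G$ and uses the inner product of two copies of \eqref{eq:dec}, computed on separate subsamples. Appendices~\ref{app:batch} and~\ref{app:sum} give the variants needed for $g>n$ and for the sum-type test.

\begin{Remark}
The second step is what makes logarithmically many iterations enough. Correcting the large rows of the residual creates other large rows, so greedy descent need not remove them all quickly. The algorithm accepts the small rows as bias and passes the average of the large rows on as a new target. That target is smaller than the old one by a factor of four in every direction.
\end{Remark}

\section{Theoretical Justification}
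\label{sec:theory}
Fix $\Lambda\ge2$ and $\omega\in(0,1)$. Constants $c,C$ depend only on these, and $n$ is assumed to exceed such a constant. Procedures may use $k$ and $\Lambda$.

\begin{Assumption}
\label{a1}
The eigenvalues of $\Sigma$ and the value of $\sigma$ lie in $[1/\Lambda,\Lambda]$. For all unit vectors $v$, $\E\exp\{(v\T X_{i\cdot})^2/(4\Lambda)\}\le2$. Moreover $\|\beta\|_0\le k$ and $\|\beta\|\le\Lambda$.
\end{Assumption}

\begin{Assumption}
\label{a2}
We have $k\ge2$, $n\le p$ and $K\le c_0n$ for a sufficiently small constant $c_0$.
\end{Assumption}

\begin{Assumption}
\label{a3}
We have $nk\le p^{1-\omega}$.
\end{Assumption}

Let $\Theta$ be the class of models \eqref{eq:model} satisfying Assumption~\ref{a1}, and let $\Theta_N$ be the subclass with centred Gaussian rows. For these classes we take $a_-=1/(2\Lambda)$, $a_+=2\Lambda$ and, unless stated otherwise, $m=\lfloor cn/\log p\rfloor$. Assumption~\ref{a3} is used only for lower bounds. Some condition of this kind is needed, because for $p\ll n$ gradient descent computes least squares with few products.

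The first theorem concerns a fixed design.

\begin{Theorem}
\label{thm:alg}
Let $1\le m\le n\le p$. Suppose that $a_-\|v\|^2\le v\T\hS v\le a_+\|v\|^2$ for all $v$ with $\|v\|_0\le mT$. For any $b$ and any $H\in\R^{p\times b}$, Algorithm~\ref{alg} uses at most $C\log^3p$ products. Its output satisfies $\|Ux\|+n^{-1/2}\|XUx\|\le C\|Hx\|$ for all $x$. With probability at least $1-p^{-5}$ over the probes,
\[
\|H-\hS U\|_{2,\infty}\le2\|H\|_F/m^{1/2}.
\]
Here $C$ depends only on $a_-$ and $a_+$. For $H=I_B$ the running time is $O(np\log^3p)$.
\end{Theorem}

A block of $b$ coefficients thus has squared bias of order $bK^2/n^2$, while each coefficient keeps a variance of order $1/n$. The next theorem shows that this cannot be improved for $g\le n$, and it also covers larger groups.

\begin{Theorem}
\label{thm:max}
Suppose that Assumption~\ref{a2} holds, and let the parameter space be $\Theta$ or $\Theta_N$. Let $1\le g\le p$ and $q\ge1$.
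\begin{enumerate}
\item[(a)] There is an estimator using $Cq\log^3p$ products with $\|\tb_G-\beta_G\|_\infty^2\le C\psi_\infty(q)$ with probability at least $0.9$. Hence $\rho_\infty^2(Cq\log^3p)\le C\psi_\infty(q)$. If $g\le n$, its running time is $O(qnp\log^3p)$.
\item[(b)] Under Assumption~\ref{a3}, $\rho_\infty^2(q)\ge c\,\psi_\infty(q)$.
\end{enumerate}
\end{Theorem}

In the hard instances, one variable of $G$ has a large coefficient but no marginal correlation with $y$. It is masked by $k-1$ weak variables with which it is correlated. A test must find that correlation without knowing which member of $G$ carries it. These instances have at most $k$ nonzero entries in each row of $\Sigma^{-1}$, so assuming that much sparsity of the precision matrix does not help.

\begin{Theorem}
\label{thm:sum}
Suppose that Assumption~\ref{a2} holds and $K\le n^{1/2}$, and let the parameter space be $\Theta_N$. Let $1\le g\le p$ and $q\ge1$.
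\begin{enumerate}
\item[(a)] There is an estimator $\widehat N$ using $Cq\log^Cp$ products with $(\widehat N-\|\beta_G\|)^2\le C\psi_2(q)\log^Cp$ with probability at least $0.9$. Hence $\rho_2^2(Cq\log^Cp)\le C\psi_2(q)\log^Cp$. For $q=1$ this holds over $\Theta$, with running time $O(np\log^Cp)$.
\item[(b)] Under Assumption~\ref{a3}, $\rho_2^2(q)\ge c\max\{\psi_\infty(q),(k\wedge g^{1/2})/n\}\ge c\,\psi_2(q)/\log p$.
\end{enumerate}
\end{Theorem}

Part (a) does not follow by splitting $G$ into blocks, because the squared biases of the blocks add up. Instead, its proof uses the extra products to learn which sparse combinations of covariates cause bias.

\begin{Corollary}
\label{cor:source}
Under Assumptions~\ref{a2} and~\ref{a3}, suppose that $K\asymp n^{1/2}$ and $q\le(g\wedge n)/n^{1/2}$. Then $\rho_2^2(q)\ge\rho_\infty^2(q)\gtrsim n^{-1/2}$.
\end{Corollary}

\begin{Remark}
The lower bounds concern products. They are not lower bounds on running time, and they do not cover algorithms that are also given nonlinear summaries of $X$, such as all column norms. In the other direction, Theorem~\ref{thm:sum}(a) for general $q$ spends time exponential in $q\log p$ between products. We do not know whether its rate is attainable in polynomial time. We have not optimized constants or logarithms, and we report no numerical experiments.
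\end{Remark}

\section{Statistical Applications}

\subsection{Hierarchical testing}
Consider any tree of groups whose leaves are the $p$ variables, as in \citet{M08}. Call a multiple test \emph{$A$-sensitive} if it has two properties over $\Theta$. Its familywise error rate is at most $0.1$. With probability at least $0.9$, it rejects every node containing a variable with $\beta_j^2\ge A\log p/n$. For a large constant $A$, this is what Bonferroni correction achieves after every coefficient has been debiased.

\begin{Corollary}
\label{cor:hier}
Suppose that Assumptions~\ref{a2} and~\ref{a3} hold and $K\le n^{1/2}$. For $A\ge C$ there is an $A$-sensitive procedure using $Ck^2\log^4p$ products. If $k\ge CA$, every $A$-sensitive procedure uses at least $ck^2(\log p)/A$ products.
\end{Corollary}

The quantity $k^2$ is familiar as the sample size needed for debiasing. Here it is also the number of products needed, for every tree and every choice of group test.

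\subsection{Confidence intervals for many coefficients}
Let $u_j$ be the column for variable $j$ in the matrix $U$ of its block. With probes $\zeta_i\in\R^n$, put $\widehat s_j^2=\nu^{-1}\sum_{i\le\nu}(u_j\T X\T\zeta_i/n)^2$. These values are obtained for a whole block from $\nu$ multiplications by $U\T X\T$. Let $\widehat\sigma^2=\|y-X\hb\|^2/n$.

\begin{Corollary}
\label{cor:ci}
Suppose that Assumption~\ref{a2} holds and the block size satisfies $bK^2/n\to0$. The coverage of $\tb_j\pm z_{1-\alpha/2}\,\widehat\sigma\widehat s_j$ tends to $1-\alpha$, uniformly over $\Theta$ and $j\in G$. All $g$ intervals are computed in time $O(\lceil g/b\rceil np\log^3p)$.
\end{Corollary}

Up to logarithmic factors the time can be made $np+gpK^2$. One pass over the design per coefficient takes time $gpn$.

\subsection{Local heritability}
\citet{GRBC} measure local heritability by $\beta_G\T\Sigma_{G,G}\beta_G$ or by $\|\beta_G\|^2$. They enlarge the estimated variance by a term of order $1/n$, so their intervals never have length below the order $n^{-1/2}$. Under the conditions of Theorem~\ref{thm:sum}(a), squaring the interval around $\widehat N$ gives a $90\%$ interval for $\|\beta_G\|^2$. When it covers, its length is of order at most $\|\beta_G\|\psi_2(q)^{1/2}+\psi_2(q)$, up to logarithmic factors. This is shorter than $n^{-1/2}$ near the null whenever $\psi_2(q)$ is polynomially smaller than $n^{-1/2}$.

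\appendix
\section{Additional Methods and Theories}

\subsection{The initial estimator}
\label{app:init}
We use iterative hard thresholding \citep{BD} with an enlarged support, as in \citet{JTK}. Let $\mathcal H_s$ keep the $s=\lceil(1+\kappa^2)k\rceil$ entries of largest absolute value. Start from $\beta^0=0$ and iterate $\beta^{t+1}=\mathcal H_s\{\beta^t+\eta X\T(y-X\beta^t)/n\}$. Let $\hb$ be the result of $C\log n$ steps. The following is known, and we include a short proof.

\begin{Lemma}
\label{lem:init}
Under Assumptions~\ref{a1} and~\ref{a2}, with probability at least $1-p^{-3}$,
\[
\|\delta\|^2\le CK/n,\qquad\|\delta\|_1^2\le CkK/n,\qquad\big|\widehat\sigma^2-\|\epsilon\|^2/n\big|\le CK/n .
\]
\end{Lemma}

\subsection{Using a new subsample at each step}
\label{app:batch}
A \emph{batch} is a set of $n_0$ rows, and different batches are disjoint. The \emph{matrix} of a batch is its empirical second moment matrix. Multiplying a vector by it takes two products with $X$. The \emph{batch version} of Algorithm~\ref{alg} replaces $\hS$ by the matrix of a new batch at each of the $LT$ steps.

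\begin{Lemma}
\label{lem:batch}
Let Assumption~\ref{a1} hold, $C\log p\le n_0\le n\le p$, $b\le p$ and $\|H\|\le1$. Take $m=\lfloor cn_0/\log p\rfloor$. With probability at least $1-p^{-3}$, the batch version satisfies $\|U\|\le C$ and $\|H-\Sigma U\|_{2,\infty}^2\le Cb\log p/n_0$.
\end{Lemma}

\subsection{The sum-type test for a general budget}
\label{app:sum}
We replace the selection of large rows by the following filter. It accesses a matrix $R\in\R^{p\times g}$ only by multiplying probes by it. Its parameters are integers $r,m\le p$, a number $\theta>0$ and a number $\alpha\in(0,1)$.

\begin{Algorithm}
\label{alg:filter}
Let $\mathcal A$ be the set of unit vectors that are positive multiples of a sum $\sum_{i=1}^r\pm e_{l_i}$, with repetitions allowed. Give each $a\in\mathcal A$ the weight $w(a)=1$, and put $N=\lceil r\log(2p)/\alpha\rceil$.
\begin{enumerate}
\item For $j=1,\ldots,N$, let $\Pi_j=\sum_aw(a)aa\T/\sum_aw(a)$. Let $P_j$ project onto the eigenvectors of $\Pi_j$ with eigenvalue above $1/m$. Draw a probe $\zeta_j$, and double the weight of each $a$ with $\{a\T(I-P_j)R\zeta_j\}^2>\theta/\alpha$.
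\item Draw $\nu$ more probes $\zeta'_i$. Let $S$ contain the $m$ coordinates $l$ with the largest values of $\sum_{i,j}\{e_l\T(I-P_j)R\zeta_i'\}^2$, and let $P_S$ project onto them.
\item Draw $j$ uniformly from $\{1,\ldots,N\}$. Return $F=(I-P_S)(I-P_j)$ and the orthogonal projection $D$ onto the sum of the ranges of $P_S$ and $P_j$.
\end{enumerate}
\end{Algorithm}

Since $\Pi_j$ has trace one, $D$ has rank at most $2m$. Also $\|F\|\le1$, and $F$ is the identity on the kernel of $D$. Hence $\|(I-F)x\|\le2\|Dx\|$ for all $x$.

\begin{Lemma}
\label{lem:filter}
Let $N\le p$. Suppose that $R=R^0+E$, where $2\|R^0\|_F^2/m+2\max_{a\in\mathcal A}\|E\T a\|^2\le\theta$. For each fixed $\delta\in\R^p$, with probability at least $1-22\alpha-p^{-5}$,
\[
\|(FR)\T\delta\|^2\le49\,\theta\alpha^{-2}\big(\|\delta\|^2+\|\delta\|_1^2/r\big).
\]
\end{Lemma}

To build the test, run Algorithm~\ref{alg} from $H=I_G$ with the following changes. Each step takes two new batches, with matrices $\Gamma_t'$ and $\Gamma_t$. Apply Algorithm~\ref{alg:filter} to $R_t'=H^i-\Gamma'_tV_t$ to obtain $F_t$ and $D_t$. Then set
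\begin{equation}
R_t=H^i-\Gamma_tV_t,\qquad V_{t+1}=V_t+\eta D_tR_t,\qquad H^{i+1}=\frac1T\sum_{t<T}(I-F_t)R_t .
\label{eq:rec2}
\end{equation}
Define $U$ as before. Let $\mathcal W\subset\R^g$ be spanned by the vectors $V_t\T\Gamma_t'V_t\zeta$, over all steps and all probes $\zeta$ used in that step. The filter may overfit in these directions, so we treat them separately.

\section{Proofs}
We use the following standard bound \citep[Remark 5.40]{Ver}. Let $\Gamma$ be the matrix of a batch, and let $\mathcal S$ be a fixed subspace of dimension $d$. If $d+x\le n_0$, then with probability at least $1-2e^{-x}$,
\begin{equation}
|v\T(\Gamma-\Sigma)w|\le C\{(d+x)/n_0\}^{1/2}\|v\|\|w\|\qquad\text{for all }v,w\in\mathcal S.
\label{eq:conc}
\end{equation}
By a union bound, the factor in \eqref{eq:conc} is below any prescribed constant simultaneously for all coordinate subspaces of dimension at most $cn_0/\log p$, with probability at least $1-p^{-5}$. In particular, the condition of Theorem~\ref{thm:alg} holds with that probability under Assumptions~\ref{a1} and~\ref{a2}.

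\subsection{Proof of Theorem \ref{thm:alg}}
The proof rests on a descent inequality, proved in Section~\ref{sec:lemmas}.

\begin{Lemma}
\label{lem:descent}
Let $T'\le T$, and let $D_0,\ldots,D_{T'-1}$ be orthogonal projections. Let $\Gamma$ be symmetric with $a_-\|v\|^2\le v\T\Gamma v\le a_+\|v\|^2$ on the sum of their ranges. Define $v_0=0$, $d_t=D_t(h-\Gamma_tv_t)$ and $v_{t+1}=v_t+\eta d_t$. If $\|D_t(\Gamma_t-\Gamma)v_t\|\le\|v_t\|/(2\eta T)$ for all $t<T'$, then
\[
\frac1T\sum_{t<T'}\|d_t\|^2\le\frac{\|h\|^2}{16},\qquad\max_{t\le T'}\|v_t\|\le\frac{\eta T}4\|h\|.
\]
\end{Lemma}

Apply the lemma in stage $i$ with $\Gamma_t=\Gamma=\hS$ and $h=H^ix$, so that $v_t=V_tx$ and $d_t=D_tR_tx$. It gives $\|H^{i+1}x\|\le\|H^ix\|/4$ and $\|V_tx\|\le C4^{-i}\|Hx\|$. Each $V_tx$ has at most $mT$ nonzero entries, so $\|XV_tx\|^2\le na_+\|V_tx\|^2$. The triangle inequality gives the bound on $Ux$ and $XUx$.

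With probability at least $1-p^{-5}$, every value $\nu^{-1}\sum_j(R_t\zeta_j)_l^2$ is within a factor of two of $\|e_l\T R_t\|^2$. Then an unselected row has squared norm at most four times that of any selected row. Hence
\[
\|(I-D_t)R_t\|_{2,\infty}\le2\|D_tR_t\|_F/m^{1/2}.
\]
Summing Lemma~\ref{lem:descent} over an orthonormal basis of vectors $x$ gives $T^{-1}\sum_t\|D_tR_t\|_F^2\le\|H^i\|_F^2/16$. Now
\begin{equation}
H^i-\hS U^i=\frac1T\sum_tR_t=H^{i+1}+\frac1T\sum_t(I-D_t)R_t,
\label{eq:tele}
\end{equation}
and the last term has $\|\cdot\|_{2,\infty}$ norm at most $4^{-i}\|H\|_F/(2m^{1/2})$. Summing over $i$ yields
\[
\|H-\hS U\|_{2,\infty}\le4^{-L}\|H\|_F+\tfrac23\|H\|_F/m^{1/2}\le2\|H\|_F/m^{1/2}.
\]
There are $LT\nu$ probes, and each costs $O(LT)$ products. For $H=I_B$ the remaining work is dominated by the products. \qed

\subsection{Proof of Theorem \ref{thm:max}(a)}
If the minimum in $\psi_\infty(q)$ is at least $cK/n$, use $\hb$ and Lemma~\ref{lem:init}.

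For blocks of size $b$, Theorem~\ref{thm:alg} and Lemma~\ref{lem:init} bound the squared norm of the last term in \eqref{eq:dec} by $C(b\log p/n)(kK/n)=CbK^2/n^2$. The matrices $U$ do not depend on $\epsilon$. Given $X$ and the probes, each noise coordinate in \eqref{eq:dec} is therefore centred Gaussian with variance at most $C/n$. Thus, with probability at least $0.9$,
\begin{equation}
\|\tb_G-\beta_G\|_\infty^2\le C\{\log(2g)/n+bK^2/n^2\}.
\label{eq:block}
\end{equation}
For $g\le n$ take $b=\lceil g/q\rceil$. There are at most $q$ blocks, and the claim follows.

Let $g>n$. We may assume that $q\ge CK$, since otherwise the first case applies. If $q>n/(2LT)$, read all rows with $n\le2LTq$ products and use \eqref{eq:block} with $b=1$. Otherwise, read $LT$ batches of $n_0=q$ rows from the first half of the sample. With no further products, Lemma~\ref{lem:batch} gives for each $j\in G$ a vector $u_j$ with
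\[
\|u_j\|\le C,\qquad\|e_j-\Sigma u_j\|_\infty^2\le C\log p/q .
\]
Let $\Gamma$ be the matrix of the second half, which is independent of the $u_j$. By \eqref{eq:conc} and a union bound, $u_j\T\Gamma u_j\le C$ and $\|e_j-\Gamma u_j\|_\infty^2\le C\log p/q$ for all $j$. Use \eqref{eq:dec} on the second half. Two products serve all $j$. The noise is bounded as before, and the squared bias is at most $CK^2/(nq)$.

In every case, the test rejects when $\|\tb_G\|_\infty$ exceeds the error bound. \qed

\subsection{Proof of Theorem \ref{thm:max}(b)}
\label{sec:lower}
The whole design can be read with $n$ products, and $\psi_\infty(q)\le\psi_\infty(n)$ for $q\ge n$. So we may assume $q\le n$. Under the null law $\PP_0$, let all entries of $(y,X)$ be independent standard Gaussians.

\medskip
\noindent\emph{Step 1: the alternatives.} Choose $G'\subset G$ of size $g'=g\wedge n$, and let $r=k-1$. Outside $G'$ choose $r$ disjoint sets of $d_0=\lfloor(p-g')/r\rfloor$ columns. They form an $n\times d$ matrix $Z$ with $d=rd_0\ge p/2$. In each set independently, pick a uniform position and a uniform sign. Let $u\in\R^d$ have entries $\pm r^{-1/2}$ at these positions and zeros elsewhere. Let $J$ be uniform on $G'$. For a small constant $c_1$ and $c_2=1/100$, put
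\[
\mu^2=c_1\log p,\quad\gamma^2=r\mu^2,\quad\bar n=n\min(1,q/g'),\quad a^2=\frac{c_2\gamma^2}n,\quad\lambda^2=\min\Big(\frac1{16},\frac{c_2\gamma^2}{\bar n}\Big).
\]
Note that $\bar n\ge q$ and $a\le1/4$. Let $y$, the columns outside $Z$ and an $n\times d$ matrix $W$ have independent standard Gaussian entries. Set
\[
Z=W+hu\T,\qquad h=ay+\lambda X_{\cdot J}.
\]
Given $(J,u)$, the rows are independent centred Gaussians with $\|\Sigma-I\|\le\lambda+\lambda^2+a^2<1/2$. The covariates carry information about $y_i$ only through $u\T Z_{i\cdot}-\lambda X_{iJ}=ay_i+u\T W_{i\cdot}$. So \eqref{eq:model} holds with
\[
\beta=\frac a{1+a^2}(u-\lambda e_J),\qquad\sigma^2=\frac1{1+a^2},
\]
where $u$ is padded with zeros. This model lies in $\Theta_N$, and
\begin{equation}
\beta_J^2\ge c\,\frac Kn\min\Big(1,\frac K{\bar n}\Big)\ge c\min\Big\{\frac Kn,\frac{K^2}{n^2}\Big(1+\frac{g'}q\Big)\Big\}.
\label{eq:size}
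\end{equation}

\medskip
\noindent\emph{Step 2: stopping the test.} Fix a test of level $0.1$, and reveal to it all columns outside $Z$. Its products then become products with $Z$. Let $P$ and $Q$ be the orthogonal projections onto the spans of the vectors $v\in\R^n$ and $w\in\R^d$ submitted so far. We may assume that each new vector has unit length and is orthogonal to the earlier ones on its side.

Modify the test so that it stops and rejects just before any product that would make $\|Ph\|^2>\gamma^2$. This can only increase its power. Under $\PP_0$, the run of the original test is independent of $J$. Its final projection therefore satisfies
\[
\E\|PX_{\cdot J}\|^2=\E\|PX_{\cdot G'}\|_F^2/g'\le\min\{n,\ q\,\E\|X_{\cdot G'}\|^2/g'\}\le5\bar n,
\]
where we used $\E\|X_{\cdot G'}\|^2\le(\sqrt n+\sqrt{g'})^2+1$. Hence $\E\|Ph\|^2\le2a^2n+10\lambda^2\bar n\le12c_2\gamma^2$. By Markov's inequality, the modified test rejects with probability at most $0.22$ under $\PP_0$.

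We show that its run has nearly the same law under the mixture of alternatives. Condition on $J$, $y$, the revealed columns and the randomness of the test. These have the same law under both hypotheses, are independent of $u$, and determine $h$.

\medskip
\noindent\emph{Step 3: an intermediate law.} Given $u$ and the past answers, $(I-P)W(I-Q)$ is a standard Gaussian matrix on the unexplored subspaces. This follows by induction, because each answer reveals an orthogonal projection of that matrix. The new parts of the two kinds of answers thus have the conditional laws
\begin{align}
(I-Q)Z\T v&\sim N\{(h\T v)(I-Q)u,\ I-Q\},\label{eq:left}\\
(I-P)Zw&\sim N\{(u\T w)(I-P)h,\ I-P\}.\label{eq:right}
\end{align}
The other parts are determined by the past. Let $\mathcal L_u$ be the law of the sequence of new parts. Define $\mathcal M_u$ in the same way, but with the mean in \eqref{eq:right} replaced by zero. Then $\mathcal M_0$ is the null law. The chain rule gives
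\begin{equation}
{\rm KL}(\mathcal M_u,\mathcal L_u)\le\tfrac12\|h\|^2\,\E_{\mathcal M_u}\|Qu\|^2,
\label{eq:kl}
\end{equation}
where $Q$ is now the final projection.

\medskip
\noindent\emph{Step 4: all answers come from one Gaussian vector.} We claim that a randomized rule not depending on $u$ transforms $Y\sim N(\gamma u,I_d)$ into a sample from $\mathcal M_u$.

Let $B(s)$, $0\le s\le\gamma^2$, be a Brownian bridge in $\R^d$ from $0$ to $\gamma Y$. Given $u$, it is a Brownian motion with drift $u$. Suppose that time $s$ has been used and $v$ is submitted, and let $\tau=h\T v$. If $\tau\ne0$, return $(I-Q)\{B(s+\tau^2)-B(s)\}/\tau$ and advance the time by $\tau^2$. By the strong Markov property, this has the law \eqref{eq:left}. If $\tau=0$, or if a vector $w$ is submitted, return independent centred Gaussian noise with the required covariance. The total time used is $\|Ph\|^2\le\gamma^2$, by Step~2. This proves the claim.

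It follows that the total variation distance between $\E_u\mathcal M_u$ and $\mathcal M_0$ is at most that between $\E_uN(\gamma u,I)$ and $N(0,I)$. The $\chi^2$ divergence between the latter two laws is
\[
\{1+(\cosh\mu^2-1)/d_0\}^r-1\le\exp(2k^2p^{c_1-1})-1 .
\]
This tends to zero for $c_1\le\omega/2$, because $k^2\le nk\le p^{1-\omega}$.

\medskip
\noindent\emph{Step 5: the products $Zw$ reveal almost nothing.} In the construction of Step~4, $Q$ and $u$ are independent given $Y$. Let $\pi_l$ be the posterior probability that $u_l\neq0$, and let $\pi^*=\max_l\pi_l$. Within each of the $r$ sets, $\pi_l$ is proportional to $\cosh(\mu Y_l)\ge1$. Hence $\pi^*\le e^{\mu\|Y\|_\infty}/d_0$. Gaussian concentration gives
\[
\E e^{\mu\|Y\|_\infty}\le\exp\big[3\mu^2/2+\mu\{2\log(2d)\}^{1/2}\big]\le p^{\omega/2}
\]
when $c_1$ is small. The $r$ sets are independent under the posterior. Writing $\bar u=\E(u\mid Y)$, we obtain
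\[
\E(uu\T\mid Y)\preceq\bar u\bar u\T+{\rm diag}(\pi_l)/r,\qquad\|\bar u\|^2\le\sum_l\pi_l^2/r\le\pi^*.
\]
Since $Q$ has rank at most $q$,
\[
\E\|Qu\|^2\le(1+q/r)\,\E\pi^*\le(r+q)p^{\omega/2}/d .
\]
Now average over the conditioning variables. We have $\E\|h\|^2=n(a^2+\lambda^2)$. Also $(a^2+\lambda^2)(r+q)\le CK$, because $q\le\bar n\le n$. The average of \eqref{eq:kl} is therefore at most $CnKp^{\omega/2-1}\le Cp^{-\omega/2}\log p$, which tends to zero.

By Pinsker's inequality and Step~4, the average power of the test is at most $0.22+o(1)$. So $\rho_\infty^2(q)$ is at least the right side of \eqref{eq:size}.

\medskip
\noindent\emph{Step 6: the terms that do not depend on $q$.} This step is classical; see \citet{ITV}. Take $\Sigma=I$ and $\sigma^2=1-\|\beta\|^2$. Choose $s\le k$ disjoint subsets of $G$ of size $g_0=\lfloor g/s\rfloor$, and put a coefficient $t$ at a uniform position in each. The likelihood ratios of $\beta$ and $\beta'$ with respect to $\PP_0$ have inner product $(1-\beta\T\beta')^{-n}$. This is at most $\exp(2n\beta\T\beta')$ when $st^2\le1/2$. Thus
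\[
1+\chi^2\le\{1+(e^{2nt^2}-1)/g_0\}^s.
\]
The choice $2nt^2=\log\{1+g_0/(2s)\}$ satisfies $st^2\le1/2$ and gives $\chi^2<1$. The total variation distance is then below $1/2$. Taking $s=1$ shows $\rho_\infty^2\ge c\log(2g)/n$, which completes the proof. Taking $s=k\wedge\lfloor g^{1/2}\rfloor$ shows, for later use, that
\begin{equation}
\rho_2^2\ge c(k\wedge g^{1/2})/n .
\label{eq:dense}
\end{equation}
\qed

\subsection{Proof of Theorem \ref{thm:sum}}
The first inequality in (b) follows from $\rho_2\ge\rho_\infty$ and \eqref{eq:dense}. For $g\le n$ we have $\psi_2(q)\le(K\wedge g^{1/2})/n+\psi_\infty(q)$. For $g>n$ we have $g^{1/2}\ge K$ and $\psi_2(q)=K/n$. This gives the second inequality.

We turn to (a), and write $x\ls x'$ for $x\le Cx'\log^Cp$. Since $K^2\le n$, replacing $q$ by $q\wedge\lfloor g^{1/2}\rfloor$ changes $\psi_2$ by at most a constant factor. So assume $q\le g^{1/2}$. Put $\phi=g^{1/2}/n+gK^2/(n^2q)$. If $\phi\ge K/n$ or $g>n/\log^3p$, then $K/n\ls\psi_2(q)$, and $\widehat N=\|\hb_G\|$ suffices. Assume that neither holds, so that $\psi_2(q)=\phi$.

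Form $2LT+4$ batches of size $n_0\asymp n/\log n$. Compute $\hb$ on the first batch and condition on the event of Lemma~\ref{lem:init}. Since $g^{1/2}K\le n$,
\begin{equation}
\frac gn\big(\|\delta\|^2+\|\delta\|_1^2/q\big)\ls\frac{gK}{n^2}+\frac{gK^2}{n^2q}\le\phi .
\label{eq:phi}
\end{equation}
Run the procedure of Appendix~\ref{app:sum} with $r=q$, $m=\lfloor cn_0\rfloor$, $\theta=Cg\log p/n_0$ and $\alpha=c/(LT)$. Each of its $LT$ steps will have failure probability $O(\alpha+p^{-3})$, so the total is below $0.02$.

\medskip
\noindent\emph{Step 1: contraction.} The ranges of $D_t$ and $V_t$ span a space of dimension at most $2m+g$, which is independent of $\Gamma_t$. By \eqref{eq:conc}, the hypothesis of Lemma~\ref{lem:descent} holds with $\Gamma=\Sigma$ for every $h=H^ix$. Together with $\|(I-F_t)x\|\le2\|D_tx\|$, this gives
\[
\|H^i\|\le2^{-i},\qquad\|V_t\|\le C2^{-i},\qquad\|U\|\le C .
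\]
The bounds on $H^i$ and $V_t$ use only earlier steps, so we may condition on them.

\medskip
\noindent\emph{Step 2: the bias outside $\mathcal W$.} Let $M$ be the orthogonal projection of $\R^g$ onto $\mathcal W^\perp$. At each step,
\[
H^i-\Sigma V_t=(I-F_t)R_t+F_tR_t'+(I-F_t)(\Gamma_t-\Sigma)V_t+F_t(\Gamma_t'-\Sigma)V_t .
\]
The first term averages to $H^{i+1}$. We show that each other term $A$ satisfies $\|MA\T\delta\|^2\ls\phi$.

For the second term, write $R'_t=R^0+E$ with $R^0=H^i-\Sigma V_t$ and $E=(\Sigma-\Gamma_t')V_t$. Then $\|R^0\|_F^2\le Cg$. Apply \eqref{eq:conc} to the span of $a$ and the range of $V_t$, with a union bound over the at most $(2p)^q$ vectors $a\in\mathcal A$. It gives $\max_a\|E\T a\|^2\le Cg\log p/n_0$. So Lemma~\ref{lem:filter} applies, and \eqref{eq:phi} gives the claim.

For the third term, $(I-F_t)\T\delta$ has norm at most $2\|\delta\|$ and is independent of $\Gamma_t$. The claim follows from \eqref{eq:conc} and \eqref{eq:phi}.

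For the fourth term, $v=F_t\T\delta$ depends on $\Gamma'_t$, and we use Gaussianity. Let $X'$ be the design of that batch, and put $O=X'V_t$. Let $\Pi$ be the projection onto the range of $V_t$ that is orthogonal in the inner product given by $\Sigma$. Then $\|\Pi\|\le\Lambda$ and $V_t\T\Sigma(I-\Pi)=0$. The matrix $\Xi=X'(I-\Pi)$ is independent of $O$. Its rows are independent centred Gaussians with covariance at most $\Sigma$. Let $P$ project onto the span of the vectors $O\zeta$, over the probes $\zeta$ of this step. Then
\[
V_t\T(\Gamma_t'-\Sigma)v=V_t\T(\Gamma_t'-\Sigma)\Pi v+\frac1{n_0}O\T P\,\Xi v+\frac1{n_0}O\T(I-P)\Xi v .
\]
By \eqref{eq:conc} on the range of $V_t$, the first part has squared norm $\ls g\|\delta\|^2/n$. The second part lies in the span of the vectors $O\T O\zeta$, and hence in $\mathcal W$. For the third part, condition on the earlier steps, on $O$, and on the probes and the final index drawn by the filter. The filter sees $\Xi$ only through the vectors $\Xi\T O\zeta$, so $v$ is a function of $P\Xi$. It is therefore independent of $(I-P)\Xi$. The third part thus has mean squared norm at most $\Lambda\|\delta\|^2\,\E\|O\|_F^2/n_0^2\le Cg\|\delta\|^2/n_0$. Markov's inequality at level $\alpha$ and \eqref{eq:phi} give the claim.

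Average over $t$, sum over $i$, and use $\|H^L\|\le1/n$. We obtain
\begin{equation}
\|\Delta\|^2\ls\phi,\qquad\text{where }\Delta=M(I_G-\Sigma U)\T\delta .
\label{eq:Delta}
\end{equation}

\medskip
\noindent\emph{Step 3: the estimator.} On each of two new batches $(X^{(j)},y^{(j)})$, compute
\[
z_j=M\{\hb_G+U\T X^{(j)\intercal}(y^{(j)}-X^{(j)}\hb)/n_0\}.
\]
Given the past, $z_1$ and $z_2$ are independent, with mean $z=M\beta_G+\Delta$ and covariance at most $CI/n_0$. So $z_1\T z_2$ has mean $\|z\|^2$ and variance at most $C(\|z\|^2/n_0+g/n_0^2)$. For nonnegative numbers, $|x^2-x_0^2|\le b_1x_0+b_2$ implies $|x-x_0|\le b_1+b_2^{1/2}$. By Chebyshev's inequality and \eqref{eq:Delta}, the estimator $N_1=\{\max(z_1\T z_2,0)\}^{1/2}$ satisfies $(N_1-\|M\beta_G\|)^2\ls\phi$ with conditional probability at least $0.98$.

The dimension of $\mathcal W$ is at most the number of probes, which is $\ls q$. For each vector $w$ in an orthonormal basis of $\mathcal W$, run Algorithm~\ref{alg} on the last batch with $H=I_Gw$. By Theorem~\ref{thm:alg}, the resulting estimate of $w\T\beta_G$ has variance $\ls1/n$ and squared bias $\ls K^2/n^2\le1/n$. Let $N_2$ be the norm of the vector of these estimates. With conditional probability at least $0.98$,
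\[
\{N_2-\|(I-M)\beta_G\|\}^2\ls q/n\le\phi .
\]
So $\widehat N=(N_1^2+N_2^2)^{1/2}$ has the stated accuracy. Each probe and each generator of $\mathcal W$ costs $O(LT)$ products, and each basis vector costs $O(\log^3p)$. The total is $\ls q$.

For $q=1$ over $\Theta$, take $U$ from Lemma~\ref{lem:batch} with $H=I_G$, and take $M=I$. Then \eqref{eq:Delta} follows from $\|\Delta\|\le\|I_G-\Sigma U\|_{2,\infty}\|\delta\|_1$. The analysis of $N_1$ does not use Gaussianity, and the running time is dominated by the products. \qed

\subsection{Proofs of Lemmas \ref{lem:init}--\ref{lem:descent}}
\label{sec:lemmas}
\emph{Proof of Lemma~\ref{lem:init}.} Let $z$ be the argument of $\mathcal H_s$, let $S$ be the set kept, and put $S_0={\rm supp}(\beta)$. Every entry of $z$ on $S_0\setminus S$ is no larger in absolute value than every entry on $S\setminus S_0$. Hence
\[
\|z_{S_0\setminus S}\|^2\le\frac k{s-k}\|z_{S\setminus S_0}\|^2\le\kappa^{-2}\|(z-\beta)_S\|^2 .
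\]
With $A=S\cup S_0\cup{\rm supp}(\beta^t)$, it follows that $\|\beta^{t+1}-\beta\|\le(1+1/\kappa)\|(z-\beta)_A\|$. With the stated probability, all principal submatrices of $\hS$ of size at most $3s$ have eigenvalues in $[a_-,a_+]$, and $\|X\T\epsilon/n\|_\infty^2\le C\log p/n$. Then
\[
\|\beta^{t+1}-\beta\|\le(1-\kappa^{-2})\|\beta^t-\beta\|+C(K/n)^{1/2}.
\]
This gives the first bound. The second follows from $\|\delta\|_0\le2s$, and the third by expanding $\|\epsilon-X\delta\|^2$. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:batch}.} By \eqref{eq:conc} on coordinate subspaces of dimension $mT$, Lemma~\ref{lem:descent} applies with $\Gamma=\Sigma$. The proof of Theorem~\ref{thm:alg} then goes through, with $\hS U^i$ in \eqref{eq:tele} replaced by $T^{-1}\sum_t\Gamma_tV_t$. It remains to replace $\Gamma_t$ by $\Sigma$. The matrix $V_t$ is independent of $\Gamma_t$, and $\|V_t\|\le C4^{-i}$. By \eqref{eq:conc} and a union bound, every entry of $(\Gamma_t-\Sigma)V_t$ has absolute value at most $C4^{-i}(\log p/n_0)^{1/2}$. Each row has $b$ entries, and summing over $i$ completes the proof. \qed

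\medskip
\noindent\emph{Proof of Lemma~\ref{lem:filter}.} If $0\preceq A\preceq\Pi_j$ and $A\preceq I/m$, then
\begin{equation}
{\rm tr}(R\T AR)\le2\|R^0\|_F^2/m+2\,{\rm tr}(E\T\Pi_jE)\le\theta .
\label{eq:trace}
\end{equation}
Both $A=(I-P_j)\Pi_j(I-P_j)$ and $A=P_j/m$ qualify. Write $R_{(j)}=(I-P_j)R$.

We first show that each $a\in\mathcal A$ is handled well in most rounds. By \eqref{eq:trace} and Markov's inequality, the conditional expected fraction of the total weight doubled in a round is at most $\alpha$. The final weights thus satisfy $\E\sum_aw(a)\le|\mathcal A|e^{\alpha N}$.

Call round $j$ bad for $a$ if $\|R_{(j)}\T a\|^2>\theta/\alpha$, and let $B(a)$ count these rounds. Whether a round is bad is determined before its probe is drawn. In a bad round, $w(a)$ is doubled with conditional probability at least $\PP(\chi_1^2>1)>0.3$. Therefore $\E\{0.85^{-B(a)}/w(a)\}\le1$. The Cauchy--Schwarz inequality gives
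\[
\E\sum_a0.85^{-B(a)/2}\le|\mathcal A|e^{\alpha N/2}.
\]
Since $\log|\mathcal A|\le r\log(2p)\le\alpha N$, Jensen's inequality yields
\begin{equation}
\E\max_aB(a)\le20\alpha N .
\label{eq:bad}
\end{equation}

Next we bound the rows. Let $\xi_l=N^{-1}\sum_j\|R_{(j)}\T e_l\|^2$. We have $R_{(j)}=E+(R^0-P_jR)$. Here $2\|E\T e_l\|^2\le\theta$, because $e_l\in\mathcal A$, and $\|R^0-P_jR\|_F^2\le3m\theta$ by \eqref{eq:trace}. The mean of $\xi_l$ over any $m$ coordinates is therefore at most $7\theta$. With probability at least $1-p^{-5}$, the last $\nu$ probes estimate all $\xi_l$ within a factor of two. Then $\xi_l\le28\theta$ for every $l\notin S$.

Finally, let $\delta'=(I-P_S)\delta$, so that $(FR)\T\delta=R_{(j)}\T\delta'$. We may assume $\delta'\neq0$. Draw $r$ independent indices $l$ with probabilities $|\delta'_l|/\|\delta'\|_1$. Let $\delta^*$ be the average of the corresponding vectors $\|\delta'\|_1{\rm sign}(\delta'_l)e_l$. Given the probes, $\delta^*$ has mean $\delta'$ and is independent of the final index $j$. With $\Upsilon=\|\delta\|^2+\|\delta\|_1^2/r$,
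\[
\E\|\delta^*\|^2\le\Upsilon,\qquad\E\|R_{(j)}\T(\delta^*-\delta')\|^2\le28\theta\Upsilon .
\]
The vector $\delta^*$ is a multiple of an element of $\mathcal A$. By \eqref{eq:bad}, $\|R_{(j)}\T\delta^*\|^2\le\theta\|\delta^*\|^2/\alpha$ except with probability $20\alpha$. Two applications of Markov's inequality at level $\alpha$ now give
\[
\|R_{(j)}\T\delta'\|\le(\theta\Upsilon)^{1/2}\{1/\alpha+(28/\alpha)^{1/2}\}\le7(\theta\Upsilon)^{1/2}/\alpha
\]
with the stated probability. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:descent}.} Let $f(v)=v\T\Gamma v/2-h\T v$. Since $d_t=D_td_t$ and $\eta a_+=1$,
\[
f(v_{t+1})-f(v_t)=-\eta d_t\T(h-\Gamma v_t)+\frac{\eta^2}2d_t\T\Gamma d_t\le-\frac\eta2\|d_t\|^2+\frac{\|d_t\|\|v_t\|}{2T}.
\]
From $\|v_t\|\le\eta\sum_{s<t}\|d_s\|$ we get $\sum_t\|d_t\|\|v_t\|\le(\eta T/2)\sum_t\|d_t\|^2$. Hence
\[
\frac\eta4\sum_{t<T'}\|d_t\|^2\le-f(v_{T'})\le\frac{\|h\|^2}{2a_-}.
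\]
So $\sum_t\|d_t\|^2\le2\kappa\|h\|^2\le T\|h\|^2/16$. The bound on $v_t$ follows from the Cauchy--Schwarz inequality. \qed

\subsection{Proofs of Corollaries \ref{cor:source}--\ref{cor:ci}}
Corollary~\ref{cor:source} follows by substitution in Theorem~\ref{thm:max}(b).

For Corollary~\ref{cor:hier}, take $G=\{1,\ldots,p\}$. With $q=\lceil k^2\log p\rceil$ we have $\psi_\infty(q)\le C\log p/n$. Reject every node containing a variable whose estimate exceeds, in absolute value, the error bound of Theorem~\ref{thm:max}(a). This procedure is $A$-sensitive for $A\ge C$. Conversely, an $A$-sensitive procedure gives a test of $\beta=0$, which rejects when any node is rejected. By Theorem~\ref{thm:max}(b),
\[
A\log p\ge c\min(K,K^2/q).
\]
For $k\ge CA$, this forces $q\ge cK^2/(A\log p)$.

For Corollary~\ref{cor:ci}, let $s_j^2=u_j\T\hS u_j/n$. Theorem~\ref{thm:alg} gives $e_j\T\hS u_j\ge1-2(b/m)^{1/2}\ge1/2$ for large $n$. Hence $ns_j^2\ge(e_j\T\hS u_j)^2/\hS_{jj}\ge1/(4a_+)$. Given $X$ and the probes, the noise term in \eqref{eq:dec} is $N(0,\sigma^2s_j^2)$. The bias is at most $Cb^{1/2}K/n=o(s_j)$. Finally, $\widehat s_j^2/s_j^2$ has the law of $\chi^2_\nu/\nu$, and $\widehat\sigma/\sigma\to1$ in probability by Lemma~\ref{lem:init}. All these bounds are uniform, and Slutsky's lemma completes the proof. \qed

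\end{document}
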